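# Regret and Communication in Multi-Agent Multi-Armed Bandits with Several Controllers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Multi-Agent Multi-Armed Bandits (MAMABs) whose agents are divided among a fixed number of controllers. Each controller observes only its own actions and the rewards of the factors that involve its agents. Suppose that there are $\rho$ factors, that $\sigma$ of them are shared between controllers, and that at most $q$ controllers meet in a factor. We show that, without communication, the worst-case minimax regret is
$$\big(\rho+\sigma^{1-1/q}\sqrt{\rho}\big)\sqrt{T}$$
up to factors $\rho^{o(1)}$, for polynomial horizons $T\ge\rho^8$. The centralized rate is $\rho\sqrt T$. Pairwise interactions between controllers therefore leave the exponent of $\rho$ unchanged, three-way interactions can raise it to $7/6$, and it tends to $3/2$ as $q$ grows. The lower bound needs no complexity assumption and still holds with $\rho^{1-\delta}$ bits of communication, whereas $\tilde O(\rho)$ bits restore the centralized rate. Its proof connects signalling through weak rewards to the approximate degree of Boolean functions. The upper bound is attained by Merge Or Separate (MOS), a deterministic algorithm that makes no assumption on the strength of the interactions.

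## 1 Introduction

In a stochastic MAMAB [21, 3], each of $N$ agents chooses an action. The team earns a sum of $\rho$ noisy local rewards, each depending on a few agents. Vannella, Proutiere and Jeong [22] studied how regret trades against computation when one learner observes every local reward and directs every agent. They left open the design of distributed algorithms and the question of their communication complexity.

Large systems often have several controllers. A radio network may be split into regions, or its spectrum may be used by operators that cannot see each other's settings. A factor shared by several controllers then plays two roles: it couples their decisions, and it lets them signal to each other. A weak factor is a slow channel, but it is also cheap to ignore. One might hope that these effects always cancel. We show that they cancel when controllers interact in pairs and can fail to cancel when three or more meet in a factor. We also determine the resulting loss.

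**Contributions.** Let $\sigma$ be the number of shared factors and $q$ the largest number of controllers meeting in one factor. Our results identify
$$\Gamma=\rho+\sigma^{1-1/q}\sqrt\rho \tag{1}$$
as the quantity that governs regret.

*1) Regret lower bound.* On some bounded-degree factor graphs with binary actions, every policy exchanging at most $\rho^{1-\delta}$ bits has regret at least $\rho^{-\delta}\Gamma\sqrt T$. The controllers may share randomness and have unlimited computing power. It follows that fully decentralized agents can be forced to suffer regret $\rho^{3/2-\delta}\sqrt T$.

*2) An interaction test.* We give a test that controllers run through their rewards alone. It either certifies that their interaction is negligible for all remaining global actions, or finds a joint action through which they can signal quickly.

*3) The MOS algorithm.* Using this test, MOS has regret $\tilde O(\rho^2+\Gamma\sqrt T)$ without communication. With $\tilde O(\rho)$ bits, $\Gamma$ improves to $\rho$. Whenever $\Gamma$ is polynomially larger than $\rho$, the exponent of the regret thus drops abruptly at a budget of $\rho^{1\pm o(1)}$ bits.

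For example, a planar grid cut into a few rectangular regions has $\sigma=O(\sqrt\rho)$, so its controllers attain the centralized rate without communicating. When three operators meet in most factors, the regret can be $\rho^{7/6-o(1)}\sqrt T$.

## 2 Related Work

Existing MAMAB algorithms use a central learner or explicit message passing [21, 3, 23, 22]. Central learners are also the rule for graphical bandits [2] and bandits with network interference [1]. A centralized MAMAB is a combinatorial semi-bandit, and for factors of bounded size, optimism gives regret $\tilde O(\rho\sqrt T)$ [13].

Signalling through actions is an established idea. Marden, Young and Pao [15] use it to maximize welfare under an interdependence assumption, which guarantees that deviations are felt by others. In multi-player bandits, collisions carry messages and allow centralized performance [5, 17], and $\sqrt T$ regret is possible even without collision information [7, 11]. Cooperative bandits with hidden actions or private rewards are studied in [8, 9]. These works do not determine how the cost of decentralization grows with the size of a factor graph.

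Lower bounds for distributed inference typically concern messages written by one party at a time [6], or point-to-point noisy channels [24]. A shared reward depends jointly on several senders, so the usual product structure of transcripts is lost. We recover it approximately by truncating a likelihood ratio, in the spirit of the low-degree method [12].

We then use the generalized discrepancy method with the inner-product gadget [18, 20], the interpretation of dual polynomials as indistinguishable distributions [4], and Sherstov's theorem on DNF formulas [19]. Our sets with small intersections are a variant of the designs of [16]. The outer loop of MOS is standard action elimination [10].

## 3 Problem Setting

**Rewards.** We use the model of [22] with bounded means. There are $N$ agents with $K$ actions each. A factor $e$ has a scope $\mathcal S_e$ of at most $d$ agents. Its unknown mean $\theta_e(a)\in[0,1]$ depends only on the actions of these agents. When the global action $a_t$ is played, factor $e$ yields $r_{t,e}\sim\mathcal N(\theta_e(a_t),1/2)$, with independent noise across factors and rounds.

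Let $\theta(a)=\sum_e\theta_e(a)$, fix a maximizer $a^\star$, and put $\Delta(a)=\theta(a^\star)-\theta(a)$. The smallest positive gap is $\Delta_{\min}$.

**Controllers.** A *network* is a factor graph together with a partition of its agents among $m$ controllers. A controller *sees* $e$ if it owns an agent of $\mathcal S_e$. It chooses the actions of its agents and observes $r_{t,e}$ for the factors that it sees. All controllers seeing $e$ observe the same realization.

A factor is *shared* if at least two controllers see it, and *private* otherwise. For $1\le\sigma\le\rho$ and $q\ge2$, a network has *type* $(\rho,\sigma,q)$ if it has at most $\rho$ factors, at most $\sigma$ of them are shared, and each is seen by at most $q$ controllers.

**Communication.** The controllers know the network and the horizon $T$, and may use private and shared random seeds. Before each round they may append bits to a public board, one at a time, with priority given by index. Each entry displays its round and its author. A policy has *budget* $B$ if the board accepts at most $B$ entries in total.

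**Regret minimization.** The regret of a policy $\pi$ is $R^\pi_\theta(T)=\mathbb E\sum_{t\le T}\Delta(a_t)$. Throughout, $q$ is fixed and $\log$ has base two. The notation $\tilde O$ hides factors polynomial in $m$, $K^d$ and $\log(2\rho T)$.

## 4 Regret Lower Bound

**Theorem 4.1.** *Fix $q\ge2$ and $\delta\in(0,1/2)$. For all sufficiently large $\rho$ and all $\sigma\in[\rho]$, there is a network of type $(\rho,\sigma,q)$ with at most $q$ controllers, $K=2$, $d\le q$, and each agent in at most four factors, for which the following holds. If $\rho^8\le T\le 2^{\rho^{\delta/2}}$, then every policy $\pi$ with budget $B\le\rho^{1-\delta}$ satisfies*
$$\sup_\theta R^\pi_\theta(T)\ \ge\ \rho^{-\delta}\,\Gamma\sqrt T .$$

The proof is in App. A. A controller can simulate its agents acting separately. Taking $\sigma=\rho$ and $q$ large therefore gives the following.

**Corollary 4.2.** *Suppose that each agent is its own controller and $B=0$. For every $\delta>0$, there are factor graphs with at most $\rho$ factors, binary actions, and bounded arity and degree, on which the minimax regret is at least $\rho^{3/2-\delta}\sqrt T$. This holds for every polynomial horizon $T\ge\rho^8$ and all large $\rho$.*

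The idea of the construction is as follows. Each controller switches on $k$ of the $\sigma$ shared factors, and a factor pays $J$ if all $q$ controllers switch it on. Agreement earns $kJ$ per round. Uncoordinated choices overlap in about $k^q/\sigma^{q-1}$ factors, which is a single factor when $k=\sigma^{1-1/q}$. The rewards then carry about $J^2T$ bits. If agreement requires about $\rho$ bits, we can take $J\approx\sqrt{\rho/T}$, and the regret $kJT$ gives the second term of (1).

### 4.1 Hard instances

We first need an object that is short and easy to check, but hard to find jointly. Below, "polylog" denotes a power of a logarithm whose exponent depends only on the fixed constants.

**Lemma 4.3.** *Fix $\delta_0\in(0,1)$, let $M$ be large, and put $D=\lceil M^{1-\delta_0}\rceil$. There are Boolean circuits $\mathsf A(x,\omega)$ and $\mathsf B(y,\omega)$ of size $M\,\mathrm{polylog}\,M$, where $\omega$ has $\mathrm{polylog}\,M$ bits, and distributions $\mu_0,\mu_1$ on pairs $(x,y)$, such that:*

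1. *A common certificate, meaning an $\omega$ with $\mathsf A(x,\omega)=\mathsf B(y,\omega)=1$, exists with probability at least $1-M^{-6}$ under $\mu_1$ and at most $M^{-6}$ under $\mu_0$.*
2. *For all $\{0,1\}$-valued $g,g'$, we have $|\mathbb E_{\mu_1}g(x)g'(y)-\mathbb E_{\mu_0}g(x)g'(y)|\le2^{1-D}$.*

For each pair of controllers $c<c'$, draw an independent $(x^{cc'},y^{cc'})\sim\mu_1$. Assign $x^{cc'}$ to $c$ and $y^{cc'}$ to $c'$. Let $X_c$ collect the strings assigned to $c$, and let $X=(X_1,\dots,X_q)$.

A *label* is a tuple $\omega=(\omega^{cc'})_{c<c'}\in\{0,1\}^w$, where $w=\mathrm{polylog}\,M$. Controller $c$ *accepts* a label if its $q-1$ circuits accept the components that involve $c$. If two controllers accept the same label, their pair has a common certificate. If every pair has a common certificate, some label is accepted by all controllers.

**Lemma 4.4.** *Let $n$ be a power of two, $k=n^{q-1}$ and $\lambda=qw+2$. There is a map $H:\{0,1\}^w\times[k]\to[n]$, computed by a circuit of size $\mathrm{poly}(w,\log n)$, such that any $q$ distinct labels satisfy $H(\omega_1,i)=\dots=H(\omega_q,i)$ for fewer than $\lambda$ indices $i$.*

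For each $c$, take a circuit of fan-in and fan-out at most two with inputs $X_c$ and $\omega$. Its outputs are the acceptance bit and the $kn$ bits $o_{c,i,j}=\mathbb 1\{H(\omega,i)=j\}$. Each node of this circuit is a binary agent owned by $c$. The factors are the following.

- For each gate, a private factor has mean 1 if the gate's action is consistent with the actions of its inputs, and 0 otherwise.
- For each bit of $X_c$, a private factor has mean 1 if the corresponding input agent plays that bit, and 0 otherwise.
- One private factor has mean equal to the action of the acceptance node.
- For each $(i,j)\in[k]\times[n]$, a shared factor has mean $J$ if all $q$ agents $o_{c,i,j}$ play 1, and 0 otherwise.

The network does not depend on $X$ or $J$. An action of $c$ is *legal* if all private factors of $c$ have mean 1 under it. A legal action is determined by a label that $c$ accepts. Let $\omega_{t,c}$ be the label played by $c$ in round $t$, with $\omega_{t,c}=\bot$ if its action is not legal.

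A round is *illegal* if some $\omega_{t,c}=\bot$. Otherwise it is a *collision* if two labels coincide, and *ordinary* if they are all distinct.

### 4.2 Signalling through weak rewards

The *censored experiment* runs the same policy, but replaces the means of all shared factors by zero in rounds that are not ordinary. By Lemma 4.4, its vector of shared means always has squared norm at most $\lambda J^2$. The next lemma shows that such a channel can be analyzed like a short communication protocol, although it is used for $T$ adaptive rounds.

**Lemma 4.5.** *Let $T\ge2q+1$, and let $\kappa$ be an integer with $\max\{1,B,44\lambda J^2T\}\le\kappa\le T$. Fix a round $t$ and controllers $c<c'$. Let $\Pi(X)$ be the probability that $\omega_{t,c}=\omega_{t,c'}\ne\bot$ in the censored experiment. Then $\Pi$ is uniformly within $2^{-\kappa}$ of a linear combination of products $g_1(X_1)\cdots g_q(X_q)$ of $\{0,1\}$-valued functions. The absolute values of the coefficients sum to at most $2^{8qw\kappa\log T}$.*

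Lemmas 4.3 and 4.5 make collisions very rare in the censored experiment. A change of measure, stopped after a small number of non-ordinary rounds, transfers this to the true experiment.

## 5 Estimating Rewards and Interactions

We now develop the subroutines of MOS. The controllers are partitioned into *coalitions*. For now, assume that the members of a coalition can pass *reports* to each other. Sec. 6 explains how reports are delivered. A coalition need not know anything about the other coalitions, including their membership.

Coalition $C$ holds a set $F_C$ of *active* actions for its agents and a *base* action $a^0_C\in F_C$. It plays its base action unless instructed otherwise. Write $F=\prod_CF_C$. All choices and ties are resolved lexicographically. Fix an accuracy $\varepsilon>0$ and put
$$A=K^d,\qquad h=2+\lceil\log\rho\rceil,\qquad k_0=\sigma^{1-1/q},\qquad \Lambda=2^{q+3}\ln(2\rho T).$$

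To *measure* a mean at precision $J$ is to average $\lceil\Lambda/J^2\rceil$ fresh samples of it. All samples below are Gaussian with variance at most $2^q$. The lemmas of this section hold on the event that each measurement errs by less than its precision. They are proved in App. B.

**Covering.** Let $U$ be a set of factors that meet $C$. A *port* is a factor $e\in U$ together with an assignment of actions to the agents of $C$ in $\mathcal S_e$. Each $a_C$ activates one port per factor.

The routine $\mathrm{Cover}(U,k)$ builds a list of active actions. A port is *covered* once a listed action activates it. The routine appends an active action as long as some active action activates at least $k$ uncovered ports. Consequently,
$$\text{the list has at most }A|U|/k\text{ entries, and each }a_C\in F_C\text{ activates fewer than }k\text{ uncovered ports.} \tag{2}$$

### 5.1 Local estimation

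Let $E_C$ be the set of factors meeting $C$, and let $\theta_C(a_C)=\sum_{e\in E_C}\theta_e(a_C,a^0_{-C})$. For $k=1,2,4,\dots,2^{\lceil\log\rho\rceil}$, coalition $C$ plays each action of $\mathrm{Cover}(E_C,k)$ and measures its factors at precision $\varepsilon/k$.

Each covered port takes its estimate from the largest scale $k$ that covers it. One member seeing the factor reports this estimate, clipped to $[0,1]$ and rounded to a multiple of $\varepsilon/k$. Let $\hat\theta_C(a_C)$ be the sum of the estimates of the ports activated by $a_C$.

**Lemma 5.1.** *Local estimation takes $\tilde O(\rho+\rho^2/\varepsilon^2)$ rounds, and $|\hat\theta_C-\theta_C|\le4h\varepsilon$ on $F_C$.*

### 5.2 Interaction test

Let $R$ be a set of controllers with $2\le|R|\le q$, and let $E_R$ be the set of factors seen by all of them. Suppose first that the controllers $c\in R$ lie in distinct coalitions $C_c$. For $b\in F$ and $I\subseteq R$, let $b^I$ agree with $b$ on the coalitions $C_c$ with $c\in I$, and with $a^0$ elsewhere. Define
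$$\phi_{e,R}(b)=\sum_{I\subseteq R}(-1)^{|R\setminus I|}\,\theta_e(b^I). \tag{3}$$

A *probe* of $b$ plays the $2^{|R|}$ actions $b^I$ in a fixed order. Each coalition needs only its own component of $b$. The signed sum of the rewards gives all controllers in $R$ the same sample of $\phi_{e,R}(b)$, for every $e\in E_R$. A factor is *loud* in a measurement at precision $J$ if its measured value has magnitude at least $2J$.

The test has two steps, and stops as soon as it returns.

1. *Single factors.* Set $J=\varepsilon/k_0$. For each $e\in E_R$ and each assignment $x$ to $\mathcal S_e$, every $C_c$ picks an active action consistent with $x$, or its base action if there is none. The resulting $b$ is probed at precision $J$. If $e$ is loud for some such pair $(e,x)$, return the corresponding $b$ and $W=\{e\}$.
2. *Many factors.* For $k=k_0,2k_0,\dots$, up to the first value that is at least $\sigma$, set $J=\varepsilon/k$ and $U=E_R$. While $|U|\ge k$:
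   - Each $C_c$ computes $\mathrm{Cover}(U,k)$ and pads it with its base action to length $L=\lfloor A|U|/k\rfloor$.
   - All $L^{|R|}$ combinations are probed at precision $J$. Let $U'$ be the set of factors of $U$ that are loud in some combination.
   - If $|U'|\le|U|/2$, replace $U$ by $U'$. Otherwise, return the combination $b$ with the most loud factors in $U$, and the set $W$ of these factors.

All controllers in $R$ reach the same conclusions. After step 1 and after each iteration of step 2, each reports to its coalition the new set $U$ or the index of the returned probe, if any.

If a coalition contains two controllers of $R$, it plays its base action throughout the test. The signed sums then have mean zero, so no factor is loud and nothing is returned.

**Lemma 5.2.** *The test takes $\tilde O(\sigma+\sigma k_0^2/\varepsilon^2)$ rounds. Suppose that the controllers of $R$ lie in distinct coalitions.*

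1. *If nothing is returned, then $\sum_{e\in E_R}|\phi_{e,R}(a)|\le15qh^2\varepsilon$ for every $a\in F$.*
2. *If $(b,W)$ is returned at precision $J$, then $|W|J^2\ge\varepsilon^2/(2A^qk_0^2)$. Moreover, the measured signs $s_e$ satisfy $s_e\phi_{e,R}(b)>J$ for all $e\in W$.*

### 5.3 Channels

We call a returned pair $(b,W)$ a *channel*, because every $C_c$ can use it to send bits to all controllers in $R$. To send 0, the coalitions repeat the probe. To send 1, they repeat it while the sender exchanges the roles of $b_{C_c}$ and $a^0_{C_c}$. This changes the sign of (3).

The receivers multiply the signed sum of each $e\in W$ by $s_e$, and average over $W$ and over
$$\lceil 2A^q\Lambda k_0^2/\varepsilon^2\rceil \tag{4}$$
probes. By Lemma 5.2, this is an average of at least $\Lambda/J^2$ independent samples, so we count it as a measurement at precision $J$. Its mean exceeds $J$ for bit 0 and is below $-J$ for bit 1. Its sign therefore decodes the bit.

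## 6 The MOS algorithm

MOS proceeds in stages. Coalitions that find a channel merge. Each remaining coalition eliminates actions on its own. Every step is padded to its maximal length, so the timetable depends only on the network and $T$.

**Algorithm 1** MOS

> Make each controller a coalition, with all its actions active.
>
> Let $\varepsilon_\ell=\rho2^{-\ell}$ and $\gamma_\ell=20qh^2m^q\varepsilon_\ell$. Let $\ell^\star$ be the first $\ell\ge0$ with $\varepsilon_\ell\le\Gamma/\sqrt T$.
>
> **for** $\ell=0,\dots,\ell^\star$, repeat the following *stage* $m$ times with $\varepsilon=\varepsilon_\ell$:
>
> 1. Each coalition takes its first active action as its base action.
> 2. Run the interaction test for each $R$ with $2\le|R|\le q$. ▷ **Testing**
> 3. For each $c\in[m]$, the coalition whose smallest member is $c$, if any, runs local estimation. ▷ **Estimation**
> 4. Each $C$ that found no channel in this stage keeps only the $a_C\in F_C$ with $\hat\theta_C(a_C)\ge\max_{F_C}\hat\theta_C-2\gamma_\ell$. ▷ **Elimination**
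> 5. For each $R$ in turn, if its test returned a channel, merge the coalitions that meet $R$. ▷ **Merging**
>
> Each coalition plays its first active action in all remaining rounds.

**Records.** The *record* of a coalition is the list of its members together with all their reports so far, tagged by author and time. It determines the coalition's history, including its merges, active sets and probes. There are $\tilde O(1)$ reports of $\tilde O(\rho)$ bits each. Hence $q$ records fit in a message of a fixed length $\beta=\tilde O(\rho)$.

**Delivering reports.** A *sweep* contains one window for each stage begun so far, each set $R$, and each sender $c\in R$. The window is long enough to send $\beta$ bits at the rate (4) of that stage. During the window, every agent plays its base action *from that stage*, except that the coalitions of the channel found for $R$ in that stage may operate it. Old channels therefore keep working after outside controllers have changed their base actions.

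An *exchange* gives each controller in turn $m-1$ sweeps to broadcast a message within its coalition. This suffices by Lemma C.1. An exchange is scheduled at every point where a report may be made.

**Merging.** Let $C_c$, $c\in R$, be the coalitions that found the channel. During one sweep, each $C_c$ sends the record of the coalition that now contains it. An exchange follows, in which the controllers of $R$ pass on what they received. The merged coalition takes the union of the records and the product of the active sets.

**Upper bound.** The following theorem is proved in App. C.

**Theorem 6.1.** *On every network of type $(\rho,\sigma,q)$ and for every $\theta$, MOS uses no communication and satisfies*
$$R^{\rm MOS}_\theta(T)=\tilde O\Big(\rho^2+\min\big\{\Gamma\sqrt T,\ \Gamma^2/\Delta_{\min}\big\}\Big).$$
*With a budget of $\tilde O(\rho)$ bits, the same bound is attained with $\rho$ in place of $\Gamma$.*

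Theorems 4.1 and 6.1, together with the centralized bound $\Omega(\rho\sqrt T)$ recalled in App. A.4, give our main result.

**Corollary 6.2.** *Fix $q\ge2$, $m\ge q$, $d\ge q$ and $K\ge2$, and let $T\ge\rho^8$ be polynomial in $\rho$. Let $\mathfrak R_B$ be the largest minimax regret with budget $B$ over networks of type $(\rho,\sigma,q)$ with at most $m$ controllers, arity at most $d$, and at most $K$ actions per agent. For every fixed $\delta>0$, as $\rho\to\infty$,*
$$\mathfrak R_B=\rho^{\pm o(1)}\sqrt T\cdot\begin{cases}\rho+\sigma^{1-1/q}\sqrt\rho&\text{if }B\le\rho^{1-\delta},\\ \rho&\text{if }B\ge\rho^{1+\delta}.\end{cases}$$

## 7 Conclusions

We determined, up to subpolynomial factors, the worst-case regret of MAMABs run by a fixed number of controllers, and the communication needed to recover the centralized rate. The loss depends on how many controllers meet in a factor. When the loss is polynomial, removing it can require nearly $\rho$ bits, even if far fewer factors are shared.

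Several questions remain. Our upper bound carries a factor polynomial in $m$, so it does not match Corollary 4.2 when every agent is its own controller. The lower bound requires $T\ge\rho^8$, and we have not optimized this exponent. Finally, MOS searches over its active sets and is not computationally efficient in general.

# Appendix

## A Lower bound proofs

The approximate degree $\deg_{1/3}(f)$ of $f:\{0,1\}^n\to\{0,1\}$ is the least degree of a real polynomial within $1/3$ of $f$ on all inputs. We use two published facts.

- **Duality** (see [18, 19]). If $\deg_{1/3}(f)\ge D_0$, there is a function $\psi$ orthogonal to all polynomials of degree less than $D_0$, with $\langle\psi,f\rangle>\|\psi\|_1/3$.
- **Sherstov's theorem** [19, Thm. 1.1]. For every constant $\delta_1>0$ and every $n$, some DNF formula on $n$ variables, with $n^{O(1)}$ terms of width $O(1)$, has approximate degree $\Omega(n^{1-\delta_1})$.

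### A.1 Proof of Lemma 4.3

*Proof.* Sherstov's formula may have far more terms than variables. We compose a small copy of it with itself, so that a term can be decoded by a circuit of nearly linear size.

**The base function.** Apply the theorem with $\delta_1=\delta_0/2$. Let $p$ be a constant integer such that the formula has at most $n^p$ terms. Choose an odd $t=O(\log M)$ with $e^{-t/18}\le M^{-7}$, and set $n=\lfloor M^{1/p}/(2t)\rfloor$.

Replace negated variables by fresh ones. This gives a monotone DNF $f_0$ on $2n$ variables. Its approximate degree $D_0$ is still $\Omega(n^{1-\delta_1})$, since substituting $1-z_i$ back into an approximating polynomial does not raise the degree.

The dual function $\psi$ is orthogonal to constants, so $\psi=\frac12\|\psi\|_1(\nu_1-\nu_0)$ for two distributions $\nu_0,\nu_1$. They have the same marginal on every set of fewer than $D_0$ coordinates. They also satisfy $\nu_1(f_0=1)-\nu_0(f_0=1)>2/3$. Thus $\nu_v(f_0=v)>2/3$ for $v\in\{0,1\}$.

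Let $f_1$ be the majority of $t$ disjoint copies of $f_0$. By Hoeffding's inequality, $\nu_v^{\otimes t}(f_1\ne v)\le M^{-7}$. The two product distributions still agree on sets of fewer than $D_0$ coordinates.

**Composition.** Let $f$ evaluate the complete $2nt$-ary tree of depth $p$, with $f_1$ at each internal node. The tree has at most $M$ leaves. We add dummy variables, fixed to zero, to reach $M$.

Define $\bar\nu_v$ by giving the root the value $v$ and proceeding downward. The children of a node with value $v'$ receive values drawn from $\nu_{v'}^{\otimes t}$, independently across nodes. A union bound over internal nodes gives $\bar\nu_v(f\ne v)\le M^{-6}$.

We claim that $\bar\nu_0$ and $\bar\nu_1$ agree on every set $S$ of fewer than $D_0^p$ leaves, and prove it by induction on the depth. Call a child of the root heavy if it has at least $D_0^{p-1}$ leaves of $S$ below it. There are fewer than $D_0$ heavy children. Given the children's values, their subtrees are independent. By induction, the law of the leaves of $S$ below any other child does not depend on that child's value. Hence the law on $S$ depends only on the joint law of the heavy children, which is the same for both root values. This proves the claim. For large $M$,
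$$D_0^p\ge M^{1-\delta_0/2}/\mathrm{polylog}\,M>D .$$

By monotonicity, $f(z)=1$ exactly when $z$ equals one on some *term*, selected as follows. At the root, choose a majority of the copies of $f_0$ and one term in each. Then continue in the same way from every child that appears in these terms. A term has $\mathrm{polylog}\,M$ leaves and a description of $\mathrm{polylog}\,M$ bits. Decoding it takes $\mathrm{polylog}\,M$ lookups in the table of the at most $n^p\le M$ terms of $f_0$. A circuit of size $M\,\mathrm{polylog}\,M$ can therefore check a description and list its leaves.

**Splitting the input.** Let $b=2\lceil\log 2M\rceil$. For $i\in[M]$, take $x_i=(x_i^0,x_i')\in\{0,1\}^{1+b}$ and $y_i\in\{0,1\}^b$, and put
$$z_i=x_i^0+\langle x_i',y_i\rangle \bmod 2 .$$
To sample $\mu_v$, draw $z\sim\bar\nu_v$ and then a uniform preimage $(x,y)$.

A certificate describes a term and lists claimed values of $x_i$ and $y_i$ for each of its leaves. Both circuits check that the description is valid and that the claimed values give $z_i=1$. Circuit $\mathsf A$ also compares the claimed values with $x$, and $\mathsf B$ compares them with $y$. These circuits have size $M\,\mathrm{polylog}\,M$. A common certificate exists exactly when $f(z)=1$, which proves part 1.

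Every $z$ has the same number of preimages. Write $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$. The density of $\mu_v$ with respect to the uniform law is then
$$2^M\bar\nu_v(z)=\sum_{S\subseteq[M]}\big(\mathbb E_{\bar\nu_v}\chi_S\big)\chi_S(z).$$
The coefficients with $|S|\le D$ do not depend on $v$.

For any $S$, fix everything except $(x_i',y_i)_{i\in S}$. Then $\chi_S(z)$ is, up to sign, a Hadamard matrix of order $2^{b|S|}$, whose operator norm is $2^{b|S|/2}$. Under the uniform law, this gives
$$|\mathbb E\,g(x)g'(y)\chi_S(z)|\le2^{-b|S|/2}\le(2M)^{-|S|}.$$
The difference in part 2 is therefore at most $2\sum_{s>D}M^s(2M)^{-s}\le2^{1-D}$. □

### A.2 Proof of Lemma 4.4

*Proof.* Identify $\{0,1\}^w\times[k]$ with the field of $2^wk$ elements. Let $H$ be the first $\log n$ bits of a uniformly random polynomial of degree less than $q\lambda$. Its values are uniform and $q\lambda$-wise independent, and it has a circuit of the required size.

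Given $q$ distinct labels and $\lambda$ indices, the values agree at all these indices with probability $n^{-(q-1)\lambda}=k^{-\lambda}$. The probability that the lemma fails for $H$ is at most
$$2^{qw}\binom k\lambda k^{-\lambda}\le 2^{qw}/\lambda!<1 .\qquad\square$$

### A.3 Proof of Lemma 4.5

*Proof.* Let $Y_s$ be the vector of shared rewards in round $s$, and let $\omega_s=(\omega_{s,1},\dots,\omega_{s,q})$. In the censored experiment, $Y_s$ has conditional mean $u(\omega_s)$. The map $u$ does not depend on $X$, and $\|u\|^2\le\alpha:=\lambda J^2\le1/44$.

Let $\xi$ consist of all random seeds, all noise variables of private factors, and $Y_1,\dots,Y_T$. The run is determined by $(X,\xi)$. Under the reference law $\mathbb P_0$, let the $Y_s$ be i.i.d. $\mathcal N(0,I/2)$, independent of the other components of $\xi$, which keep their laws. For each $X$, the censored law of $\xi$ has density $\prod_{s\le T}(1+Z_s)$ with respect to $\mathbb P_0$, where
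$$Z_s=\zeta(Y_s,\omega_s),\qquad \zeta(Y,\omega)=\exp\big(2\langle Y,u(\omega)\rangle-\|u(\omega)\|^2\big)-1 .$$

**Truncation.** Condition on the seeds, the private noise and $Y_1,\dots,Y_{s-1}$. This determines $\omega_s$. Under $\mathbb P_0$, the variable $Z_s$ then has mean zero and second moment $e^{2\|u(\omega_s)\|^2}-1\le4\alpha$.

Let $P_j(s)$ be the $j$th elementary symmetric polynomial in $Z_1,\dots,Z_s$. The density equals $\sum_jP_j(T)$. For $j\ge1$,
$$P_j(s)=\sum_{s'\le s}Z_{s'}P_{j-1}(s'-1)$$
is a martingale. Hence $\mathbb E_0P_j(s)^2\le4\alpha\sum_{s'\le s}\mathbb E_0P_{j-1}(s'-1)^2$, and by induction
$$\mathbb E_0P_j(T)^2\le(4\alpha)^j\binom Tj\le\Big(\frac{4e\alpha T}{j}\Big)^j .$$
For $j>\kappa\ge44\alpha T$, this is at most $4^{-j}$. Thus $\sum_{j>\kappa}\mathbb E_0|P_j(T)|\le2^{-\kappa}$. Writing $G(\omega_t)$ for the indicator of the event in the lemma, we obtain
$$\Big|\Pi(X)-\sum_{S\subseteq[T],\,|S|\le\kappa}\mathbb E_0\Big[G(\omega_t)\prod_{s\in S}Z_s\Big]\Big|\le2^{-\kappa}. \tag{5}$$

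**Product structure.** Split each term of (5) according to the final content of the board and the values $\bar\omega_s$ taken by $\omega_s$ for $s\in S\cup\{t\}$. Each piece is the coefficient
$$G(\bar\omega_t)\prod_{s\in S}\zeta(Y_s,\bar\omega_s)$$
times the indicator that the run has this board and these labels. The coefficient does not depend on $X$. By independence of the $Y_s$, its expected absolute value is at most $(4\alpha)^{|S|/2}\le1$.

For fixed $\xi$ and a prescribed board, each controller can be simulated from its own $X_c$. The run has the prescribed board and labels exactly when every simulated controller behaves consistently with them. The indicator is therefore a product $g_1(X_1)\cdots g_q(X_q)$. There are finitely many such products. Averaging a piece over $\xi$ thus gives a linear combination of them, with absolute coefficients summing to at most one.

The number of choices of $S$, board and labels is at most
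$$(T+1)^\kappa\,(2qT+1)^B\,(2^w+1)^{q(\kappa+1)}\le2^{4\kappa\log T+4qw\kappa}\le2^{8qw\kappa\log T}.\qquad\square$$

### A.4 Proof of Theorem 4.1

*Proof.* Suppose first that $\sigma^{1-1/q}\le\sqrt\rho$, so that $\Gamma\le2\rho$. Take one controller and $\rho$ agents, each with its own factor. Give each agent an independent instance from the standard hard prior for two-armed bandits [14, Ch. 15]. For any one agent, the other agents' observations are only independent randomness, so it contributes Bayes regret $\Omega(\sqrt T)$. The total is $\Omega(\rho\sqrt T)$, which suffices.

**Parameters.** In the remaining case, $q\ge3$, $\sigma>\sqrt\rho$ and $\Gamma\le2\sigma^{1-1/q}\sqrt\rho$. Use the construction of Sec. 4.1 with $\delta_0=\delta/4$, and let $n$ be the largest power of two with $n^q\le\min\{\sigma,M\}$. The network has $M\,\mathrm{polylog}\,M$ factors. We can therefore choose $M=\rho/\mathrm{polylog}\,\rho$ so that it has type $(\rho,\sigma,q)$. Its arity is at most $q$, and each agent is in at most four factors. Set
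$$\kappa=\lceil\rho^{1-\delta}\rceil,\qquad J=\sqrt{\frac{\kappa}{44\lambda T}},\qquad T_0=\Big\lfloor\frac{T}{32\rho^2}\Big\rfloor .$$
For large $\rho$ and $T$ in the stated range,
$$k\ge\frac{\sigma^{1-1/q}}{\mathrm{polylog}\,\rho}\ge2\lambda,\qquad kJ\le\rho J\le\rho^{-5/2},\qquad T_0\ge\frac T{64\rho^2},\qquad 8qw\kappa\log T\le\frac D2 .$$
The last inequality holds because its left side is at most $\rho^{1-\delta/2}\,\mathrm{polylog}\,\rho$, while $D\ge\rho^{1-\delta/4}/\mathrm{polylog}\,\rho$.

**Collisions are rare under censoring.** Fix $t$, a pair $c<c'$, and the strings of all other pairs. The products in Lemma 4.5 then have the form $g(x^{cc'})g'(y^{cc'})$. Moreover, $\Pi=0$ when the pair has no common certificate. By Lemmas 4.3 and 4.5,
$$\mathbb E_{\mu_1}\Pi\le\mathbb E_{\mu_0}\Pi+2^{1-\kappa}+2^{D/2}\,2^{1-D}\le2M^{-6}.$$
Summing over rounds and pairs, the expected number of collisions in the censored experiment is at most $q^2M^{-6}T$.

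Let $\mathcal E$ be the event that there are at least $T_0$ non-ordinary rounds, and that at least half of the first $T_0$ of them are collisions. By Markov's inequality, its censored probability, averaged over $X$, is at most $128q^2\rho^2M^{-6}\le1/8$.

**Change of measure.** Fix $X$. Stop both experiments at the $T_0$th non-ordinary round, or at $T$ if there is no such round. The stopped history determines $\mathcal E$.

The conditional laws of the rewards coincide in ordinary rounds. In any other round, their Kullback–Leibler divergence is the squared distance between the mean vectors, which is at most $\rho J^2\le\rho^2/T$. By the chain rule, the divergence between the stopped histories is at most $T_0\rho^2/T\le1/32$. Pinsker's inequality bounds their total variation distance by $1/8$. Hence $\mathcal E$ has probability at most $1/4$ in the true experiment, averaged over $X$.

**Regret.** With probability at least $1-q^2M^{-6}\ge3/4$, some label is accepted by all controllers. Playing this label earns all private rewards plus $kJ$. In that case, an ordinary round has gap at least $(k-\lambda)J\ge kJ/2$, and an illegal round has gap at least $1-\rho J\ge1/2$.

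With probability at least $1/2$, such a label exists and $\mathcal E$ fails. There are then two possibilities.

- There are fewer than $T_0$ non-ordinary rounds. At least $T/2$ rounds are then ordinary, and the gaps sum to at least $kJT/4$.
- There are at least $T_0/2$ illegal rounds. The gaps then sum to at least $T_0/4\ge T/(256\rho^2)\ge kJT/4$.

The regret averaged over $X$ is therefore at least
$$\frac{kJT}{8}\ \ge\ \frac{\sigma^{1-1/q}\rho^{(1-\delta)/2}\sqrt T}{\mathrm{polylog}\,\rho}\ \ge\ \rho^{-\delta}\Gamma\sqrt T .\qquad\square$$

## B Estimation and testing proofs

### B.1 Proof of Lemma 5.1

*Proof.* By (2), scale $k$ takes at most $(A\rho/k)\lceil\Lambda k^2/\varepsilon^2\rceil$ rounds. Since $1\le k\le2\rho$, the duration is as claimed.

Fix $a_C\in F_C$. All its ports are covered at scale 1. At most $2k$ of them take their estimate from scale $k$. Indeed, either $k$ is the last scale and $k\ge\rho$, or these ports are uncovered at scale $2k$ and (2) applies. Each such estimate errs by at most $2\varepsilon/k$ after rounding. Each of the at most $h$ scales thus contributes an error of at most $4\varepsilon$. □

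### B.2 Proof of Lemma 5.2

*Proof.* **Duration.** Step 1 uses at most $A\sigma\lceil\Lambda k_0^2/\varepsilon^2\rceil$ probes. Step 2 has at most $h$ scales, with at most $h$ iterations each. An iteration uses at most $(A\sigma/k)^q\lceil\Lambda k^2/\varepsilon^2\rceil$ probes. Since $k\ge k_0$, $q\ge2$ and $k_0^q=\sigma^{q-1}$,
$$(\sigma/k)^q\le\sigma\qquad\text{and}\qquad(\sigma/k)^qk^2\le\sigma k_0^2 .$$
This gives the stated duration.

**A channel is returned.** A loud factor has a true value of magnitude greater than $J$, with the measured sign. In step 1, $|W|J^2=\varepsilon^2/k_0^2$. In step 2, more than $|U|/2$ factors are loud across at most $L^q$ combinations. Hence
$$|W|\ge\frac{|U|}{2L^q}\ge\frac{k^q}{2A^q\sigma^{q-1}}=\frac{(k/k_0)^q}{2A^q}\ge\frac{(k/k_0)^2}{2A^q}.$$
Multiplying by $J^2=\varepsilon^2/k^2$ proves part 2.

**Nothing is returned.** Fix $a\in F$. For each $e\in E_R$, step 1 measures $\phi_{e,R}(a)$ when $x$ is the restriction of $a$ to $\mathcal S_e$. Thus $|\phi_{e,R}(a)|<3\varepsilon/k_0$.

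Fix a scale $k$ and a factor $e$ with $|\phi_{e,R}(a)|\ge3\varepsilon/k$. Consider an iteration in which $e\in U$. If every $C_c$ covers the port of $e$ activated by $a$, then some combination has the same value of $\phi_{e,R}$ as $a$, and $e$ is loud. So $e$ can leave $U$ only if one of these ports is uncovered. By (2), this applies to fewer than $qk$ factors per iteration. Fewer than $k$ factors remain in $U$ at the end. Therefore
$$\#\{e\in E_R:|\phi_{e,R}(a)|\ge3\varepsilon/k\}\le k+qhk\le2qhk .$$

The factors with $|\phi_{e,R}(a)|\in[3\varepsilon/k,6\varepsilon/k)$ thus contribute at most $12qh\varepsilon$ per scale. A factor in none of these intervals has $|\phi_{e,R}(a)|<3\varepsilon/\sigma$. The total is at most $12qh^2\varepsilon+3\varepsilon\le15qh^2\varepsilon$. □

## C Regret upper bound

Given that all earlier measurements were accurate, a measurement fails with probability at most
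$$2\exp(-\Lambda/2^{q+1})=2(2\rho T)^{-4}.$$
At most $\rho T$ measurements are made, counting decoded bits. The gaps always sum to at most $\rho T$, so failures contribute at most 1 to the regret, whatever the controllers do after a failure. We assume from now on that none occurs.

**Lemma C.1.** *If all members of a coalition $C$ know its history, any member can broadcast $\beta$ bits to $C$ in $m-1$ sweeps.*

*Proof.* Let $I$ be the set of informed members, and suppose that $I\ne C$. Among the coalitions that have ever existed inside $C$, choose a minimal one that meets both $I$ and $C\setminus I$. It was formed by a merge over the channel of some set $R$. By minimality, each merged part is either contained in $I$ or disjoint from $I$, and both kinds occur.

Each part contains one of the coalitions $C_c$ that found this channel. Hence there are $c,c'\in R$ with $C_c\subseteq I$ and $c'\notin I$. In the next sweep, $C_c$ sends the message and $c'$ receives it. All members can compute this choice from the history and the identity of the source, so they cooperate in the probes. Each sweep informs a new member. □

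By induction over the timetable, all reports are delivered, and each merge leaves the new coalition with a common record. The guarantees of Sec. 5 therefore apply in every stage.

**Lemma C.2.** *The action $a^\star$ always remains in $F$. After a stage of phase $\ell$ in which no channel is found, every $a\in F$ satisfies $\Delta(a)\le4m\gamma_\ell$.*

*Proof.* Consider a stage of phase $\ell$ that starts with $a^\star\in F$, and a coalition $C$ that finds no channel in it. For a set $\mathcal Q$ of coalitions, define $\phi_{e,\mathcal Q}$ as in (3). Möbius inversion gives
$$\theta_e(a)=\sum_{\mathcal Q}\phi_{e,\mathcal Q}(a),$$
where $\mathcal Q$ ranges over all sets of coalitions meeting $\mathcal S_e$. Sum this identity over $e$. The terms are of three kinds.

- The terms with $C\notin\mathcal Q$ do not depend on $a_C$.
- The terms with $\mathcal Q=\{C\}$ sum to $\theta_C(a_C)-\theta_C(a^0_C)$.
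- Every other term equals $\phi_{e,R}(a)$, where $R$ contains one controller seeing $e$ from each coalition of $\mathcal Q$. Distinct terms give distinct pairs $(e,R)$.

There are at most $m^q$ sets $R$ of the third kind, and their tests returned nothing. By Lemmas 5.1 and 5.2, there is a function $\psi_C$ such that, for all $a\in F$,
$$|\theta(a)-\hat\theta_C(a_C)-\psi_C(a_{-C})|\le(15qh^2m^q+4h)\varepsilon_\ell\le\gamma_\ell . \tag{6}$$
For $b_C\in F_C$, we have $\theta(a^\star)\ge\theta(b_C,a^\star_{-C})$. By (6), $\hat\theta_C(a^\star_C)\ge\hat\theta_C(b_C)-2\gamma_\ell$, so $a_C^\star$ is kept.

Now suppose that no coalition finds a channel, and let $a$ be kept. Move from $a^\star$ to $a$ one coalition at a time. By (6), changing coalition $C$ lowers $\theta$ by at most
$$\hat\theta_C(a^\star_C)-\hat\theta_C(a_C)+2\gamma_\ell\le4\gamma_\ell .$$
There are at most $m$ coalitions. □

*Proof of Theorem 6.1.* A stage that finds a channel reduces the number of coalitions. At least one of the $m$ stages of each phase therefore finds none. Since $F$ never grows, Lemma C.2 shows that every action that is active during phase $\ell$ has gap at most $8m\gamma_\ell=\tilde O(\varepsilon_\ell)$. For $\ell=0$, this holds because all gaps are at most $\rho$.

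Charge to phase $\ell$ the rounds of its tests and estimations, and the windows of its stages in all sweeps, including later ones. The global action played in any such round was active in phase $\ell$. The whole algorithm has $\tilde O(1)$ stages and sweeps, and $\beta=\tilde O(\rho)$. By Lemmas 5.1 and 5.2 and by (4), the number of rounds charged to phase $\ell$ is
$$\tilde O\Big(\rho+\frac{\rho^2+\rho k_0^2}{\varepsilon_\ell^2}\Big)=\tilde O\Big(\rho+\frac{\Gamma^2}{\varepsilon_\ell^2}\Big).$$
Their regret is $\tilde O(\rho\varepsilon_\ell+\Gamma^2/\varepsilon_\ell)$.

**Minimax bound.** If $\ell^\star=0$, the regret is at most $\rho T\le\Gamma\sqrt T$. Otherwise $\varepsilon_{\ell^\star}\ge\Gamma/(2\sqrt T)$, and the phases together cost $\tilde O(\rho^2+\Gamma\sqrt T)$. The rounds after the last phase cost at most $4m\gamma_{\ell^\star}T=\tilde O(\Gamma\sqrt T)$.

**Gap-dependent bound.** Rounds charged to a phase with $8m\gamma_\ell<\Delta_{\min}$ have zero regret. The other phases cost $\tilde O(\rho^2+\Gamma^2/\Delta_{\min})$. The final rounds have positive regret only if $\Delta_{\min}\le4m\gamma_{\ell^\star}=\tilde O(\Gamma/\sqrt T)$. In that case, their cost $\tilde O(\Gamma\sqrt T)$ is $\tilde O(\Gamma^2/\Delta_{\min})$.

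**With communication.** Start with all controllers in one coalition, omit the tests, merges and sweeps, and write the reports on the board. This uses $\tilde O(\rho)$ bits. Inequality (6) holds with no interaction terms, and phase $\ell$ lasts $\tilde O(\rho+\rho^2/\varepsilon_\ell^2)$ rounds. The same argument applies with $\rho$ in place of $\Gamma$, including in the definition of $\ell^\star$. □
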